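# The Oracle Complexity of Non-Stationary Off-Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logged bandit data often come from an environment that moves among a few hidden states. When states recur, a learner should be able to pool the segments that share a state. We determine how well this can be done by calling a solver for the stationary problem. Consider $T$ rounds, $S$ segments, $L$ states, $N$ policies, and importance weights at most $M$. With $Q$ calls to an exact solver, the minimax loss is, up to absolute constants,

$$\min\Big\{T,\ \sqrt{MT\log N\,\Big(L+\frac{S\log L}{\log Q}\Big)}\Big\},$$

for $Q$ ranging from $\mathrm{poly}(M,T)$ to $N^{\Omega(1/\log T)}$. Polynomially many calls therefore gain at most a logarithmic factor over treating every segment as new, even with two states. The lower bound is unconditional, and it covers expectation-maximization, Gibbs sampling, and online learning. The barrier is specific to objectives that are sums over single rounds. With $O(L\log T)$ calls to a solver for sums over pairs of rounds, a polynomial-time algorithm has loss $\tilde O(ML\sqrt{T(S+\log N)})$, with no assumption that changes are detectable.

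## 1 Introduction

The logs of a recommender system or search engine span many shifts in user behavior. Many of these shifts are returns to earlier behavior, such as a shopping intent that comes back every few days. One episode may be too short to train a rich policy, although all episodes of the same kind together contain plenty of data. The logs do not say which episodes belong together.

Hong et al. (2021) formalized this as off-policy optimization in a piecewise-stationary contextual bandit with latent states. They label each logged round with an estimated state, train one sub-policy per label, and switch among the sub-policies online. The method is practical because it reaches the policy class only through an ordinary stationary optimizer.

Their analysis leaves the pooling step open. The general guarantee assumes an accurate labeler. The labeler that they analyze detects changes in the value of the logging policy and gives every segment its own state. The two labelers that merge segments are $k$-means and a hidden Markov model (HMM) fitted by expectation-maximization (EM). Both work well in their experiments, and neither has a guarantee. The online literature has a similar gap. Algorithms that benefit from recurrence keep a weight for each expert (Bousquet and Warmuth, 2002), while algorithms built on an optimizer restart after a change (Luo et al., 2018; Chen et al., 2019).

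In this work, we ask whether any reduction to stationary optimization can exploit recurrence. We make three contributions.

First, we show that it takes exponentially many optimizer calls to obtain the statistical benefit of pooling. This holds offline and online, with exact optimization and unlimited computation between calls.

Second, we match the lower bound up to a constant factor offline. We also match it up to a logarithmic factor online, for realizable rewards and a sampling oracle.

Third, we identify a primitive that removes the barrier: optimizing a sum over pairs of logged rounds. With it, the approach of labeling and then optimizing provably pools data in every piecewise-stationary environment.

## 2 Background

Let $\mathcal X$ be a finite set of contexts and $\mathcal A$ a set of $K$ actions. A policy maps contexts to distributions over actions. A known logging policy $\pi_0$ generates data $(x_t,a_t,r_t)_{t=1}^T$ with $r_t\in[0,1]$. The policy class $\mathcal H$ is a list of $N$ policies, each satisfying $\pi(a\mid x)\le M\pi_0(a\mid x)$. We write $d=\log N$. Logarithms are natural, and $c,C$ are positive absolute constants.

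### 2.1 Off-Policy Evaluation

Let $V_t(\pi)$ be the expected reward of $\pi$ in round $t$. Its inverse propensity score (IPS) estimate is

$$g_t(\pi)=\frac{\pi(a_t\mid x_t)}{\pi_0(a_t\mid x_t)}\,r_t\in[0,M],\qquad \mathbb E\,g_t(\pi)=V_t(\pi).$$

We write $g(\pi),V(\pi)\in\mathbb R^T$ for the corresponding vectors.

### 2.2 Optimization Oracles

A *query* is an arbitrary function $w:\mathcal X\times\mathcal A\to\mathbb R$. It gives each policy the score

$$W(\pi)=\sum_{x,a}w(x,a)\,\pi(a\mid x).$$

The *argmax oracle* returns a policy in $\mathcal H$ with the highest score, breaking ties uniformly at random. This is the usual oracle of efficient contextual bandit algorithms (Agarwal et al., 2014). One call maximizes any weighted sum of IPS estimates.

The *sampling oracle* returns $\pi\in\mathcal H$ with probability proportional to $e^{W(\pi)}$. Both oracles return the full table of the policy.

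## 3 Setting

There are $L$ latent states, each with its own context and reward distributions. The state sequence $z_{1:T}$ is fixed and unknown. It has at most $S$ *segments*, which are the maximal intervals where it is constant. Round $t$ is drawn from the distributions of $z_t$, and logged rounds are independent. We assume $2\le L\le S\le T$, $T\ge3$, and $M,N\ge2$.

An *offline learner* knows these parameters and sees the log. It accesses $\mathcal H$ only through at most $Q$ adaptively chosen oracle calls, and all other computation is free. It outputs a *library* $\hat\Pi$, which is a finite set of policies. Its loss is

$$\mathrm{Gap}(\hat\Pi)=\sum_{t=1}^T\Big(\max_{\pi\in\mathcal H}V_t(\pi)-\max_{\pi\in\hat\Pi}V_t(\pi)\Big).$$

This is the suboptimality of Hong et al. (2021) under the best assignment of sub-policies to states. Deploying a library of size $L$ with Exp4.S on the same state sequence adds $\tilde O(\sqrt{KST})$ regret.

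An *online learner* chooses $a_t$ itself after seeing $x_t$, and makes at most $Q$ calls in total. Its regret is $\sum_t\max_{\pi\in\mathcal H}V_t(\pi)-\mathbb E\sum_t r_t$.

The following standard bound gives two reference rates. Its proof is in Appendix B.

**Lemma 1.** *Fix $U\subseteq[T]$ and a finite set $\mathcal F$ of sequences $f=(f_t)_{t\in U}$ of policies in $\mathcal H$. Let $f,f'\in\mathcal F$ depend on the data and satisfy $\sum_{t\in U}g_t(f_t)\ge\sum_{t\in U}g_t(f'_t)$. Then*

$$\mathbb E\sum_{t\in U}\big(V_t(f'_t)-V_t(f_t)\big)\le4\sqrt{M|U|\log|\mathcal F|}.$$

Let $\mathcal F_{L,S}$ be the set of policy sequences with at most $S$ segments and at most $L$ distinct policies. Then $|\mathcal F_{L,S}|\le N^L(LT)^S$. Maximizing the IPS estimate over this set gives the *pooled rate*

$$O\big(\sqrt{MT(Ld+S\log T)}\big).\tag{1}$$

Without the limit of $L$ policies, the maximization needs only one call per interval and dynamic programming. This gives the *segmentwise rate*

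$$O\big(\sqrt{MT(Sd+S\log T)}\big).\tag{2}$$

The benefit of modeling latent states is the replacement of $Sd$ by $Ld$. We now show what it costs.

## 4 Lower Bound

**Theorem 1.** *Let $K\ge2$ be even and $(6KT)^6\le Q\le N^{1/48}$. Define*

$$\rho=\min\Big\{T,\ \sqrt{KTd\,\Big(L+\frac{S\log L}{\log Q}\Big)}\Big\}.$$

*Consider learners that make at most $Q$ calls to the argmax and sampling oracles.*

1. *For every offline learner that outputs at most $N$ policies, not necessarily from $\mathcal H$, some instance with $K$ actions and uniform logging (so $M=K$) has $\mathbb E\,\mathrm{Gap}(\hat\Pi)\ge c\rho$.*
2. *For every online learner, some instance with $K$ actions has regret at least $c\rho$.*

*Both claims hold even if the learner is given a partition of $[T]$ into at most $S$ intervals on which the state is constant.*

For polynomial $Q$, Theorem 1 says that the segmentwise rate (2) is optimal up to logarithmic factors, even when $L=2$. For example, take $K=L=2$ and $S=d=T^{2/3}$. The pooled rate is $\tilde O(T^{5/6})$, but every learner with at most $\exp(T^{1/3})$ calls has gap $\Omega(T)$.

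Longer logs do not compensate for short segments. If segments have length $m$, then a gap of $\varepsilon T$ for small $\varepsilon$ requires

$$m\log Q\ \ge\ c\,Kd\log L/\varepsilon^2$$

throughout the range of the theorem, however many segments are logged.

### 4.1 Hard Instances

The states come in opposite pairs. An action that is good in one state is bad in its opposite, so indiscriminate pooling cancels the signal. The optimal policies are random functions hidden among random decoys. Contexts almost never repeat, so the log alone looks like coin flips.

The oracle returns an optimal policy only if the query correlates strongly with it. To build such a query, the learner must in effect guess the states of many segments.

The main difficulty is that queries have arbitrary real weights, so scores need not be approximately Gaussian. We replace each score by an increasing affine function of it, which is a log-likelihood ratio with a prescribed relative entropy. Many decoys make this ratio large. For an optimal policy, its exponential moment is controlled by a sum of independent signs, one per segment. The proof is in Appendix A.

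### 4.2 Consequences for Hidden Markov Models

In the hard instances, each policy $\theta\in\mathcal H$ has an associated reward model $f_\theta$, and the reward model of every state is among them. The function $f_\theta(x,\cdot)$ depends only on $\theta(x)$. Any weighted likelihood or regression objective over these models is therefore a query.

An exact M-step of EM costs $L$ calls, and so does the model update of a Gibbs sampler. The E-step is free. Thus Theorem 1 applies to both methods, with $Q$ counting calls over all iterations and restarts.

The proof also limits the labeler itself. On the instances with independent labels, except with probability $0.03$, the learner's output coincides with one that is independent of the states given distinct contexts. So the accurate labeler in Assumption 1 of Hong et al. (2021) cannot in general be built from polynomially many calls. Appendix A also covers state sequences drawn from a Markov chain.

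These statements concern black-box access to the class. They leave room for algorithms that use the structure of a particular class.

## 5 Optimization and Deployment

We first match Theorem 1 offline. We then avoid it with a stronger oracle, and finally treat online learning.

For a power of two $\ell\le T$, the *$\ell$-blocks* are the $\lfloor T/\ell\rfloor$ consecutive intervals of length $\ell$ starting at round 1.

### 5.1 Random Pooling

**Algorithm 1: Random pooling**

1. Repeat the following $Q$ times, independently.
   - Draw $\ell$ uniformly from the powers of two in $[T]$, and $k$ uniformly from $[\lfloor T/\ell\rfloor]$.
   - Draw a uniformly random set of $k$ of the $\ell$-blocks.
   - Maximize the IPS estimate on their union, and add the resulting policy to a pool.
2. Among sequences in $\mathcal F_{L,S}$ that use only pool policies, find one with the largest IPS estimate. Return its policies.

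Step 2 is an exhaustive search that makes no oracle calls.

**Theorem 2.** *If $Q\ge(6T)^6$, then on every instance Algorithm 1 returns at most $L$ policies with*

$$\mathbb E\,\mathrm{Gap}(\hat\Pi)\le C\sqrt{MT\Big(Ld+S\log T+\frac{Sd\log L}{\log Q}\Big)}.$$

The theorem needs no separation between states, minimum segment length, or reward model. Its proof is in Appendix B.

**Corollary 1.** *Suppose that $6\log(6MT)\le\log Q\le d/(48\log T)$. Among learners that make $Q$ argmax calls and return at most $L$ policies, the minimax expected gap is*

$$\Theta\Big(\min\Big\{T,\ \sqrt{MTd\,\Big(L+\frac{S\log L}{\log Q}\Big)}\Big\}\Big).$$

*Proof.* For the lower bound, use Theorem 1 with $K=2\lfloor M/2\rfloor$. For the upper bound, use Theorem 2, where now $S\log T\le Sd/\log Q$. The gap never exceeds $T$. ∎

Thus, in the worst case, no adaptive scheme for merging segments beats random guessing by more than a constant factor in the gap.

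### 5.2 Pooling with a Pair Oracle

A *pair oracle* takes a positive semidefinite matrix $G\in\mathbb R^{T\times T}$ and returns

$$\arg\max_{\pi\in\mathcal H}\ \sum_{t,t'}G_{tt'}\,g_t(\pi)\,g_{t'}(\pi).$$

In their experiments, Hong et al. (2021) cluster segments by a single number, the value of $\pi_0$. A pair oracle lets us learn which numbers to cluster. We find a few *probe* policies whose values approximately determine the value of every policy in every state.

For a family $\mathcal I$ of disjoint intervals and $v\in\mathbb R^T$, let $P_{\mathcal I}v$ have entries $|I|^{-1/2}\sum_{t\in I}v_t$ for $I\in\mathcal I$. Write $P_\ell$ when $\mathcal I$ consists of the $\ell$-blocks. Let $J$ be the number of powers of two in $[T]$, and set

$$d'=d+2\log T,\qquad \nu=M\sqrt J,\qquad \Phi v=\big((T/\ell+d')^{-1/2}P_\ell v\big)_{\ell=1,2,4,\dots}.$$

The map $\Phi$ combines all time scales, so segment lengths need not be known. Write $X_\pi=\Phi g(\pi)$.

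**Algorithm 2: Pooling by learned probes**

1. Set $A=4\nu^2I$. Repeat at most $k_0=\lceil20L\log T\rceil$ times:
   - Use the pair oracle to maximize $X_\pi^\top A^{-1}X_\pi$.
   - If the maximum is at most 1, leave the loop. Otherwise record $\pi$ as a probe and add $X_\pi X_\pi^\top$ to $A$.
2. Let $\pi^1,\dots,\pi^k$ be the probes. By dynamic programming, find the least-squares fit $\hat\phi_{1:T}$ with at most $S$ segments to the vectors $(g_t(\pi^i))_{i\le k}$.
3. Cluster $\hat\phi_1,\dots,\hat\phi_T$ by approximate $L$-median in Euclidean distance, keeping equal points together.
4. For each cluster, return a policy that maximizes the IPS estimate on it.

Step 3 uses the polynomial-time algorithm of Jain and Vazirani (2001). It selects $L$ centers among the points, with total distance at most six times that of the best such selection.

**Theorem 3.** *Algorithm 2 runs in polynomial time, with at most $k_0$ pair calls and $L$ argmax calls. On every instance,*

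$$\mathbb E\,\mathrm{Gap}(\hat\Pi)\le C\,ML\log T\,\sqrt{T(S+d+\log T)}.$$

For constant $M$ and $L$, this is the pooled rate (1) up to logarithmic factors. In the example after Theorem 1, $O(\log T)$ pair calls give gap $\tilde O(T^{5/6})$, while $\exp(T^{1/3})$ argmax calls leave a linear gap. The proof is in Appendix C.

### 5.3 Online Learning

With unrestricted access to $\mathcal H$, Exp4 (Auer et al., 2002) over $\mathcal F_{L,S}$ has regret $O(\sqrt{KT(Ld+S\log T)})$. With polynomially many argmax calls, Chen et al. (2019) obtain $\tilde O(\sqrt{KSTd})$ by restarting. Theorem 1 shows that their rate is nearly optimal among oracle-efficient algorithms, even when only two states ever occur.

With realizable rewards and a sampling oracle, the whole trade-off carries over.

**Theorem 4.** *Suppose that the mean reward of each state belongs to a list of $N$ functions $f:\mathcal X\times\mathcal A\to[0,1]$. Suppose that one call, given a set $U$ of past rounds, samples $f$ with probability proportional to $\exp(-\sum_{t\in U}(f(x_t,a_t)-r_t)^2)$. If $Q\ge(6KT)^6$, then some online learner with at most $Q$ calls has regret at most*

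$$C\sqrt{KT\Big(Ld+S\log T+\frac{Sd\log T}{\log Q}\Big)}.$$

By Section 4.2, Theorem 1 applies to this oracle. In its range, the two bounds agree up to a factor $O(\sqrt{\log T})$. The proof is in Appendix D.

## 6 Related Work

**Non-stationary bandits.** Our setting and the plan of labeling before optimizing are due to Hong et al. (2021). Hong et al. (2020) study online adaptation when latent models, or priors over them, are supplied. Bousquet and Warmuth (2002) and Zheng et al. (2019) obtain regret bounds that benefit from recurring experts, with computation that scales with the number of experts. Gafni et al. (2026) study data reuse for a recurring scalar mean. Luo et al. (2018) and Chen et al. (2019) give oracle-efficient algorithms that pay $\log N$ per segment. To our knowledge, no earlier result shows that this payment is forced by the oracle.

**Oracle lower bounds.** Hazan and Koren (2016) show that adversarial online learning needs $\tilde\Omega(\sqrt N)$ computation even with an optimization oracle. Attias et al. (2026) study trade-offs between regret and oracle calls in agnostic online learning. Our environments are stochastic, and both stationary learning and switching are oracle-efficient in them. Golowich et al. (2024) separate reinforcement learning from regression, and Rohatgi and Foster (2025) show the importance of a two-context regression oracle for exploration. Our pair oracle is similar in spirit, although our barrier arises with uniformly explored data. For explicit Gaussian mixtures, Even et al. (2024) give low-degree evidence of a computational gap in clustering.

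**Techniques.** Fitting on random subsets in the hope of finding a pure one is the idea of information-set decoding (Prange, 1962) and RANSAC (Fischler and Bolles, 1981). Our treatment of decoys uses $\varepsilon$-nets (Haussler and Welzl, 1987) and the large-deviation view of random polytopes (Dyer et al., 1992). Reducing dimension by second moments before clustering short tasks appears in Kong et al. (2020) for mixed linear regression. Our probe selection is a determinant-increasing procedure like that for barycentric spanners (Awerbuch and Kleinberg, 2008).

## 7 Conclusions

We determined how much a stationary optimizer can gain from recurring hidden states. With $Q$ calls, it can in effect pool $\log Q/\log L$ segments at a time, and no more in the worst case. An optimizer over pairs of rounds removes this limit.

Three questions remain open. We have not determined the best dependence on $L$ and $M$ with a pair oracle. The online trade-off for superpolynomial $Q$ is matched only for realizable rewards and a sampling oracle. Finally, we do not know whether an equally large gap occurs for an explicit class with a polynomial-time optimizer.

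## A Proofs for the Lower Bound

We may assume that $L$ is even, since decreasing an odd $L$ by one changes only constants. Set

$$q=\log Q,\qquad D=d/4,\qquad n=\lceil100(T^2+d)\rceil.$$

The hypotheses imply $N\ge(6KT)^{288}$.

**The random instance.** Let $\mathcal X=[n]$, with uniform contexts in every state. The actions are $\pm1,\dots,\pm K/2$ and the states are $\pm1,\dots,\pm L/2$. Define

$$\chi(a,b)=\mathbf 1[a=b]-\mathbf 1[a=-b].$$

Let $\mu$ be the uniform distribution on deterministic policies $\theta:\mathcal X\to\mathcal A$. Draw $\theta_1,\dots,\theta_{L/2}$ independently from $\mu$, and set $\theta_{-z}=-\theta_z$. These are the *planted* policies. The list $\mathcal H$ also contains $N-L$ independent draws from $\mu$, the *decoys*.

Fix $\kappa\in(0,1/8]$ and let

$$f_\theta(x,a)=\tfrac12\big(1+\kappa\chi(a,\theta(x))\big).$$

In state $z$, rewards are Bernoulli with mean $f_{\theta_z}(x,a)$. Write $y_t=2r_t-1$.

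Fix a partition of $[T]$ into intervals $I_s$ of length at most $m$. Each interval receives a state, called its *label*. The labels are independent of all policies, and we choose their distribution below. For a state $z$, let $\sigma_s=1$ if $I_s$ has label $z$, let $\sigma_s=-1$ if it has label $-z$, and let $\sigma_s=0$ otherwise.

**The blind run.** In the *blind run*, the learner faces the same environment, but the oracles use only the decoys. Let $\mathcal G$ be generated by the decoys, all data of this run, and the random seeds of the learner, oracles, and logging policy. All queries and outputs of the blind run are $\mathcal G$-measurable, both offline and online.

Let $E_0$ be the event that the $T$ contexts are distinct. Then $\mathbb P(E_0^c)\le T^2/(2n)\le0.01$.

**Lemma 2.** *On $E_0$, the labels have their prior distribution given $\mathcal G$. Given $\mathcal G$ and the labels, for each $z$ the values $(\theta_z(x))_x$ are independent. They are uniform at unobserved contexts, and for $t\in I_s$,*

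$$\mathbb P\big(\theta_z(x_t)=b\mid\mathcal G,\text{labels}\big)=\frac{1+\kappa\sigma_sy_t\chi(a_t,b)}K.$$

*Proof.* Condition on the contexts, decoys, and seeds, which are independent of the labels and planted policies. Each $a_t$ is then a function of $y_{1:t-1}$. The likelihood of $y_{1:T}$ is

$$\prod_t\tfrac12\big(1+\kappa y_t\chi(a_t,\theta_{z_t}(x_t))\big).$$

On $E_0$, different factors involve different entries of the planted policies, and each factor averages to $1/2$ over its entry. So the likelihood given only the labels is $2^{-T}$. Both claims follow from Bayes' rule and $\chi(a,-b)=-\chi(a,b)$. ∎

A *halfspace* is a set of deterministic policies of the form $\{\theta:W(\theta)\ge\tau\}$. Let $E_1$ be the event that every halfspace of $\mu$-measure at least $e^{-2D}$ contains at least $e^D$ decoys.

**Lemma 3.** $\mathbb P(E_1^c)\le0.01$.

*Proof.* The $K^n$ deterministic policies are points in $\mathbb R^{nK}$. By Sauer's lemma, there are at most $(K^n+1)^{nK+1}\le\exp(4n^2K^2)$ distinct halfspaces.

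For a halfspace of measure at least $e^{-2D}=N^{-1/2}$, the number of decoys in it is binomial with mean at least $\sqrt N/2\ge2e^D$. By the Chernoff bound, it is below $e^D$ with probability at most $\exp(-\sqrt N/16)$. Since $N\ge(6KT)^{288}$, we have $nK\le N^{1/8}$. A union bound gives $\mathbb P(E_1^c)\le\exp(4N^{1/4}-\sqrt N/16)\le0.01$. ∎

A query *exposes* $\theta$ if fewer than $e^D$ decoys have score at least $W(\theta)$. We will choose $\kappa$ and the label distribution so that, for every state $z$ and every fixed vector $u$,

$$\sum_su_s^2\le\frac{8mD}K\quad\Longrightarrow\quad\mathbb P\Big(\kappa\sum_s\sigma_su_s>\frac D8\Big)\le Q^{-3}.\tag{3}$$

**Lemma 4.** *Assume (3). On $E_0\cap E_1$, any $\mathcal G$-measurable query exposes a given planted policy with probability at most $2Q^{-3}$, conditionally on $\mathcal G$.*

*Proof.* **Step 1: Normalizing the query.** For $\lambda\ge0$, let $p=\prod_xp_x$ be the distribution on policies with $p_x(b)\propto e^{\lambda w(x,b)}$. The relative entropy $\mathrm{KL}(p\|\mu)$ is continuous in $\lambda$. It starts at 0 and tends to $-\log\mu(\arg\max W)$, where the maximum is over all deterministic policies.

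If this limit is at most $D$, then on $E_1$ at least $e^D$ decoys attain the global maximum, and no policy is exposed. Otherwise, choose $\lambda>0$ with $\mathrm{KL}(p\|\mu)=D$. Define

$$D_x=\sum_bp_x(b)\log(Kp_x(b)),\qquad\Lambda(\theta)=\sum_x\log\big(Kp_x(\theta(x))\big).$$

Then $\sum_xD_x=D$, and $\Lambda$ is an increasing affine function of $W$.

**Step 2: Many decoys have large $\Lambda$.** For $0<r\le K$,

$$r\log^2r\le(2+\log K)(r\log r-r+1).\tag{4}$$

For $r\le1$, this holds because $2(r\log r-r+1)-r\log^2r$ has derivative $-\log^2r$ and vanishes at 1. For $r\ge1$, it holds because

$$(2+\log r)(r\log r-r+1)-r\log^2r=(r+1)\log r-2(r-1)\ge0.$$

Apply (4) with $r=Kp_x(b)$, average over $b$, and sum over $x$. This shows that under $p$, the variable $\Lambda$ has variance at most $(2+\log K)D\le D^2/8$. Its mean is $D$. By Chebyshev's inequality, $p(D/2\le\Lambda\le3D/2)\ge1/2$. Since $\mu=e^{-\Lambda}p$,

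$$\mu(\Lambda\ge D/2)\ge\tfrac12e^{-3D/2}\ge e^{-2D}.$$

The set $\{\Lambda\ge D/2\}$ is a halfspace. So on $E_1$, every exposed policy has $\Lambda>D/2$.

**Step 3: A planted policy rarely has large $\Lambda$.** Let $\delta_t=p_{x_t}(a_t)-p_{x_t}(-a_t)$. By Lemma 2,

$$\mathbb E\big[e^{\Lambda(\theta_z)}\mid\mathcal G,\text{labels}\big]=\prod_s\prod_{t\in I_s}(1+\kappa\sigma_sy_t\delta_t)\le\exp\Big(\kappa\sum_s\sigma_s\sum_{t\in I_s}y_t\delta_t\Big).\tag{5}$$

Put $\alpha_t=\sqrt{p_{x_t}(a_t)}-K^{-1/2}$ and $\beta_t=\sqrt{p_{x_t}(-a_t)}-K^{-1/2}$. Relative entropy dominates squared Hellinger distance, so $\alpha_t^2+\beta_t^2\le D_{x_t}$. Also,

$$\delta_t=2K^{-1/2}(\alpha_t-\beta_t)+(\alpha_t^2-\beta_t^2).$$

Define $u_s=2K^{-1/2}\sum_{t\in I_s}y_t(\alpha_t-\beta_t)$. Since the contexts are distinct, $\sum_tD_{x_t}\le D$. With the Cauchy–Schwarz inequality, this gives

$$\sum_t|\alpha_t^2-\beta_t^2|\le D,\qquad\sum_su_s^2\le\frac{8mD}K.$$

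Hence (5) is at most $\exp(D/8+\kappa\sum_s\sigma_su_s)$.

The vector $u$ is $\mathcal G$-measurable, and the labels keep their prior distribution. By (3), except with probability $Q^{-3}$ over the labels, (5) is at most $e^{D/4}$. For such labels, Markov's inequality bounds the probability of $\Lambda(\theta_z)>D/2$ by $e^{-D/4}=N^{-1/16}\le Q^{-3}$. ∎

**Lemma 5.** *Assume (3). The real and blind runs can be coupled on the same instance so that they coincide with probability at least $0.97$.*

*Proof.* For either oracle, the real answer conditioned on being a decoy has the same law as the blind answer. Let $p_i$ be the probability that the real oracle answers the $i$-th query of the blind run with a planted policy. We let the real run follow the blind run, and depart from it at query $i$ with probability $p_i$, using an independent coin.

A planted policy that is not exposed is returned with probability at most $e^{-D}\le Q^{-3}$, because at least $e^D$ decoys are each at least as likely. With Lemma 4, this gives $\mathbb E[p_i\mathbf 1_{E_0\cap E_1}]\le3LQ^{-3}$. So the runs differ with probability at most $0.02+3LQ^{-2}\le0.03$. ∎

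**Proof of Theorem 1.** We first show that (3) forces loss at least $\kappa T/4$. In state $z$, policy $\pi$ has value $\frac12+\frac\kappa2\langle\pi,\theta_z\rangle$, where

$$\langle\pi,\theta\rangle=\frac1n\sum_{x,a}\pi(a\mid x)\,\chi(a,\theta(x))\in[-1,1].$$

The policy $\theta_z$ attains the maximum of 1.

In the blind run, condition on $\mathcal G$ and the labels. The unobserved entries of $\theta_z$ are independent and uniform, whether or not $E_0$ holds. Their contributions to $n\langle\pi,\theta_z\rangle$ are centered and lie in $[-1,1]$. The observed entries contribute at most $T$. By Hoeffding's maximal inequality, a library of at most $N$ policies satisfies

$$\mathbb E\max_{\pi\in\hat\Pi}\langle\pi,\theta_{z_t}\rangle\le T/n+\sqrt{2d/n}\le0.16.$$

For an online learner in the blind run, $\theta_{z_t}(x_t)$ is uniform and independent of $a_t$ unless $x_t$ appeared earlier. So $\mathbb E\chi(a_t,\theta_{z_t}(x_t))\le T/n\le0.16$.

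By Lemma 5, both expectations are at most $0.22$ in the real run. The expected gap and the regret are therefore at least $\kappa T/4$. It remains to choose the labels and $\kappa$.

*Design (a).* Use $S$ intervals of length at most $m=\lceil T/S\rceil$, with independent uniform labels. Then $\sigma_s=\pm1$ with probability $1/L$ each. For every real $v$,

$$\mathbb Ee^{v\sigma_s}=1+\tfrac2L(\cosh v-1)\le e^{v^2/\log L}.$$

For $|v|\ge\log L$, this follows from $\mathbb Ee^{v\sigma_s}\le e^{|v|}$. For $|v|\le\log L$, the monotonicity of $(\cosh v-1)/v^2$ in $|v|$ gives

$$\tfrac2L(\cosh v-1)\le\frac{v^2(1-1/L)^2}{\log^2L}\le\frac{v^2}{\log L}.$$

By the Chernoff method, the probability in (3) is at most $\exp\big(-DK\log L/(2048\kappa^2m)\big)$. Thus (3) holds for

$$\kappa^2=\min\Big\{\frac1{64},\ \frac{Kd\log L}{2^{15}mq}\Big\}.$$

The loss is at least $c\min\{T,\sqrt{KTSd\log L/q}\}$.

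*Design (b).* Use $L$ intervals of length at most $m=\lceil T/L\rceil$, one for each state. Only two of the $\sigma_s$ are nonzero, so $\kappa\sum_s\sigma_su_s\le4\kappa\sqrt{mD/K}$. Thus (3) holds for $\kappa^2=\min\{1/64,\ Kd/(2^{12}m)\}$. The loss is at least $c\min\{T,\sqrt{KTLd}\}$.

The better of the two designs gives average loss at least $c\rho$, so some fixed instance does too. ∎

**Two variants.** In design (a), adjacent intervals may share a label. If $4$ divides $L$, we can draw odd and even intervals from disjoint sets of $L/2$ states, each closed under negation. Every disclosed boundary is then a true change-point, and the proof holds with $\log(L/2)$ in place of $\log L$.

Design (a) also allows any partition with intervals of length at most $m$. Suppose that the state is redrawn uniformly with probability $\gamma$ in each round. We reveal the redraw times and take $m=\lceil3\log T/\gamma\rceil+1$, which bounds all interval lengths with probability at least $1-T^{-2}$. The bound of design (a) then holds with $S$ replaced by $T/m$.

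## B Proofs for Random Pooling

Let $\xi_t(\pi)=g_t(\pi)-V_t(\pi)$.

**Proof of Lemma 1.** Let $h=\log|\mathcal F|$. The claim is trivial if $h=0$ or $Mh\ge|U|$. Otherwise, $\lambda=\sqrt{h/(M|U|)}$ is at most $1/M$.

We have $|\xi_t|\le M$ and $\mathbb E\xi_t^2\le M$. Since $e^v\le1+v+v^2$ for $v\le1$, we get $\mathbb Ee^{\pm\lambda\xi_t}\le e^{\lambda^2M}$. For either sign,

$$\mathbb E\max_{f\in\mathcal F}\ \pm\sum_{t\in U}\xi_t(f_t)\le h/\lambda+\lambda M|U|=2\sqrt{M|U|h}.$$

The difference in values is at most $\sum_{t\in U}(\xi_t(f_t)-\xi_t(f'_t))$, which proves the claim. ∎

For each state $z$ that occurs, let $T_z$ and $S_z$ be its numbers of rounds and segments. Let $\ell_z$ be the largest power of two not exceeding $\max\{1,T_z/(4S_z)\}$. Call an $\ell_z$-block *pure* if all its rounds have state $z$, and let $B_z$ be the number of pure blocks.

**Lemma 6.** *We have $\ell_z\ge T_z/(8S_z)$ and $B_z\ell_z\ge T_z/2$.*

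*Proof.* The first claim follows from the definition. Each segment of state $z$ has at most $2(\ell_z-1)$ rounds outside pure blocks, and $2(\ell_z-1)S_z\le T_z/2$. ∎

**Proof of Theorem 2.** Let $q=\log Q$, $h_z=\log(2eT/T_z)$, and

$$k_z=\min\{B_z,\ \lfloor q/(2h_z)\rfloor\}.$$

Since $q\ge6h_z$, the floor is at least $q/(4h_z)$. By Lemma 6,

$$n_z:=k_z\ell_z\ge\min\Big\{\frac{T_z}2,\ \frac{qT_z}{32h_zS_z}\Big\}.$$

A repetition draws $(\ell,k)=(\ell_z,k_z)$ with probability at least $T^{-2}$. With $B=\lfloor T/\ell_z\rfloor$, all its blocks are then pure with probability

$$\binom{B_z}{k_z}\Big/\binom B{k_z}\ge\Big(\frac{B_z}{eB}\Big)^{k_z}\ge e^{-h_zk_z}\ge Q^{-1/2}.$$

So all repetitions fail for $z$ with probability at most $\exp(-\sqrt Q/T^2)\le1/T$.

The draws are independent of the data. Condition on them and take the first successful repetition. By Lemma 1 for constant sequences, its policy has expected per-round suboptimality at most $4\sqrt{Md/n_z}$ in state $z$. The expected gap of the pool is therefore at most

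$$1+4\sqrt{Md}\sum_z\Big(\sqrt{2T_z}+\sqrt{32S_zT_zh_z/q}\Big)\le1+4\sqrt{Md}\Big(\sqrt{2LT}+\sqrt{32ST\log(2eL)/q}\Big).$$

Here we used the Cauchy–Schwarz inequality and the entropy bound $\sum_zT_zh_z\le T\log(2eL)$.

Assigning to each state its best pool policy gives a sequence that is feasible in step 2. By Lemma 1 with $\mathcal F_{L,S}$, step 2 adds at most $4\sqrt{MT(Ld+2S\log T)}$. The gap of the returned library is at most the loss of the selected sequence. ∎

## C Proofs for the Pair Oracle

**Lemma 7.** *With probability at least $1-2/T$, for all $\pi\in\mathcal H$ and all partitions $\mathcal I$ of $[T]$ into at most $2S$ intervals,*

$$\|\Phi\xi(\pi)\|\le\nu,\qquad\|P_{\mathcal I}\xi(\pi)\|^2\le M^2(2S+2S\log T+d').$$

*Proof.* Fix $\pi$ and a family $\mathcal I$ of disjoint intervals. The entries of $P_{\mathcal I}\xi(\pi)$ are independent and $(M/2)$-sub-Gaussian, so each entry $Z$ has $\mathbb Ee^{Z^2/M^2}\le\sqrt2$. Hence

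$$\mathbb P\big(\|P_{\mathcal I}\xi(\pi)\|^2>M^2(|\mathcal I|+u)\big)\le e^{-u}.$$

For the first claim, take $u=d'$ and a union bound over $N$ policies and $J\le T$ scales. For the second, take $u=d'+2S\log T$ and a union bound over $N$ policies and at most $T^{2S}$ partitions. ∎

We work on this event. Let $\mathcal U\subseteq\mathbb R^T$ be the space of vectors whose $t$-th entry depends only on $z_t$. It has dimension at most $L$ and contains every $V(\pi)$. Let $\phi_t=(V_t(\pi^i))_{i\le k}$.

**Lemma 8.** *Step 1 ends with $k<k_0$ probes. Every $\pi\in\mathcal H$ has a representation $V_t(\pi)=c_\pi^\top\phi_t+e_t(\pi)$ with $\|c_\pi\|\le1$, and*

$$\sum_t\max_{\pi\in\mathcal H}|e_t(\pi)|\le4(3+\sqrt k)\,\nu\sqrt{LT(S+d')}.$$

*Proof.* Each probe more than doubles $\det(A/(4\nu^2))$. We bound this determinant by the product of the determinants of its diagonal blocks on $\Phi\mathcal U$ and on the orthogonal complement (Fischer's inequality).

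We have $\|\Phi V(\pi)\|^2\le\sum_\ell\ell\le2T$, so $\|X_\pi\|^2/(4\nu^2)\le2T$. The component of $X_\pi$ orthogonal to $\Phi\mathcal U$ has norm at most $\nu$. After $k$ probes, therefore,

$$2^k\le(1+2kT)^Le^{k/4}.$$

This fails at $k=k_0$, because $1+2k_0T\le T^6$ and $20(\log2-1/4)>6$. So the loop ends by its stopping test, and $X_\pi^\top A^{-1}X_\pi\le1$ for all $\pi$.

Write $A=BB^\top$ with $B=[X_{\pi^1},\dots,X_{\pi^k},2\nu I]$. The vector $(c_\pi,b)=B^\top A^{-1}X_\pi$ has norm at most 1, and

$$X_\pi=\sum_ic_{\pi,i}X_{\pi^i}+2\nu b.$$

Thus $e(\pi)=V(\pi)-\sum_ic_{\pi,i}V(\pi^i)$ lies in $\mathcal U$, and Lemma 7 gives $\|\Phi e(\pi)\|\le(3+\sqrt k)\nu$.

Finally, let $v\in\mathcal U$ have value $v_z$ in state $z$. Keeping only the pure $\ell_z$-blocks and using Lemma 6,

$$\|\Phi v\|^2\ge\frac{T_zv_z^2/2}{8TS_z/T_z+d'},\qquad\text{so}\qquad T_z|v_z|\le\|\Phi v\|\sqrt{2(8TS_z+d'T_z)}.$$

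Apply this to $v=e(\pi)$, maximize over $\pi$, and sum over $z$ with the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 3.** The sequence $\phi$ is feasible in step 2. With $\Delta=\hat\phi-\phi$, optimality of $\hat\phi$ gives

$$\|\Delta\|_F^2\le2\sum_{t,i}\xi_t(\pi^i)\Delta_{t,i}.$$

The sequence $\Delta$ is constant on the intervals of a partition $\mathcal I$ with $|\mathcal I|\le2S$. Hence $\|\Delta\|_F^2\le4\sum_i\|P_{\mathcal I}\xi(\pi^i)\|^2$. By Lemma 7,

$$\eta:=\sum_t\|\hat\phi_t-\phi_t\|\le2M\sqrt{kT(2S+2S\log T+d')}.$$

For each state, take as a center the point $\hat\phi_t$ of that state closest to its true vector. These centers have total distance at most $2\eta$. So step 3 has cost at most $12\eta$, and the true vectors $\phi_t$ are within total distance $13\eta$ of their assigned centers.

Let $\pi_t^*$ maximize $V_t$ over $\mathcal H$. For each nonempty cluster $C_j$, let $\pi_j^\circ$ maximize $\sum_{t\in C_j}V_t$. It does at least as well as the average of the policies $\pi_t^*$ over $t\in C_j$. By Lemma 8,

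$$\begin{aligned}
\sum_j\sum_{t\in C_j}\big(V_t(\pi_t^*)-V_t(\pi_j^\circ)\big)
&\le\sum_j\frac1{|C_j|}\sum_{t,t'\in C_j}\big(V_t(\pi_t^*)-V_{t'}(\pi_t^*)\big)\\
&\le\sum_j\frac1{|C_j|}\sum_{t,t'\in C_j}\|\phi_t-\phi_{t'}\|+2\sum_t\max_\pi|e_t(\pi)|\\
&\le26\eta+8(3+\sqrt k)\,\nu\sqrt{LT(S+d')}.
\end{aligned}$$

Failure of the event in Lemma 7 adds at most 2 in expectation.

The cluster labels always have at most $S$ segments. So the sequences that assign $\pi_j^\circ$ and the policies of step 4 to the clusters both lie in $\mathcal F_{L,S}$. By Lemma 1, step 4 adds at most $4\sqrt{MT(Ld+2S\log T)}$ in expectation. Substituting $k\le20L\log T$ and $\nu=O(M\sqrt{\log T})$ proves the bound.

All matrices have dimension at most $2T$, and steps 2 and 3 take polynomial time. ∎

## D Proofs for Online Learning

Let $f_t^*$ be the mean reward function in round $t$. For a sequence of predictors $f_t$ with values in $[0,1]$, each chosen before $r_t$ is seen, define

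$$\mathrm{Err}=\mathbb E\sum_t\big(f_t(x_t,a_t)-f_t^*(x_t,a_t)\big)^2.$$

We use a standard property of exponential weights.

**Lemma 9.** *Given $n$ such sequences, weight each in proportion to the exponential of minus its past squared loss. For every fixed $i$, the weighted average has $\mathrm{Err}\le3(\log n+\mathrm{Err}_i)$. The same holds on any fixed subset of rounds.*

*Proof.* Evaluate all functions at $(x_t,a_t)$. Let

$$\ell_{i,t}=(f_{i,t}-r_t)^2-(f_t^*-r_t)^2,\qquad\epsilon_{i,t}=(f_{i,t}-f_t^*)^2.$$

Given everything before $r_t$, we have $\mathbb E\ell_{i,t}=\epsilon_{i,t}$. Hoeffding's lemma gives $\mathbb Ee^{-\ell_{i,t}}\le e^{-\epsilon_{i,t}/2}\le1-\epsilon_{i,t}/3$.

Let $Z_t=\sum_i\exp(-\sum_{s<t}\ell_{i,s})$, and let $w_t$ be the normalized weights. By Jensen's inequality,

$$\mathbb E\log(Z_{t+1}/Z_t)\le-\tfrac13\,\mathbb E\sum_jw_{t,j}\epsilon_{j,t}.$$

Sum over $t$, and use $Z_1=n$, $\mathbb E\log Z_{T+1}\ge-\mathrm{Err}_i$, and convexity of the square. ∎

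We also use inverse gap weighting (Foster and Rakhlin, 2020). For every $\hat f\in[0,1]^K$ and $\gamma>0$, it gives a distribution $p$ such that, for all $f\in[0,1]^K$,

$$\sum_ap(a)\big(\max_bf(b)-f(a)\big)\le\frac{2K}\gamma+\frac\gamma4\sum_ap(a)\big(\hat f(a)-f(a)\big)^2.\tag{6}$$

**Proof of Theorem 4.** Let $k=\lfloor\log Q/(4\log T)\rfloor\ge1$. At most $T^{2k}\le\sqrt Q$ nonempty sets $U\subseteq[T]$ are unions of at most $k$ intervals. In round $t$, for each such $U$, draw $KT$ oracle samples using the past rounds of $U$. Let $\hat f_{U,t}$ be their average. This takes at most $KT^2\sqrt Q\le Q$ calls in total.

A *schedule* cuts $[T]$ into at most $S$ intervals and divides them into groups of at most $k$. In round $t$, it predicts $\hat f_{U,t}$, where $U$ is the union of the group containing $t$. There are at most $T^{2S}$ schedules. The learner averages their predictions as in Lemma 9 and chooses its action by (6).

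Some schedule divides the true segments into at most $L+S/k$ groups, each containing a single state. On each group, Lemma 9 bounds the error of the exact mean of the sampling distribution by $3d$. The expected squared sampling error, summed over all $K$ actions, is at most $1/T$ per round. This schedule therefore has error at most $6d(L+S/k)+2$.

A second application of Lemma 9 bounds the learner's error by

$$\bar E=6S\log T+18d(L+S/k)+6.$$

By (6), the regret is at most $2KT/\gamma+\gamma\bar E/4$, which equals $\sqrt{2KT\bar E}$ for $\gamma=\sqrt{8KT/\bar E}$. The theorem follows from $k\ge\log Q/(8\log T)$. ∎
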